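# Bayesian model predictive control with warm starts: Local optimality for every prior using posterior sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior sampling turns model predictive control (MPC) into a learning method by designing each episode's controller for one model drawn from the posterior. Existing regret bounds require a model class of small eluder dimension or information gain, and they certify optimality only if the design problem is solved globally. We show that both requirements can be dropped, in exchange for local optimality, if the solver is warm-started and limited to small moves. For every prior over systems with Gaussian disturbances and smooth input dependence, one solver call on one posterior sample per episode yields a locally optimal controller for the true plant after polynomially many episodes. No excitation is added. With gradient steps, $O(D^{9/2}\epsilon^{-8})$ episodes suffice for $\epsilon$-stationarity, where $D$ is the number of inputs per episode. This bound does not depend on the model class, the state dimension or the number of controller parameters. Plain gradient descent on posterior samples converges in the same generality. An example shows that the admissible move size is sharp up to logarithms, and that solving the sampled problem exactly can be exponentially slower.

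**Keywords:** Thompson sampling, posterior sampling, predictive control, warm start, local optimality

## 1. Introduction

Predictive controllers are increasingly designed from flexible learned models, such as Gaussian processes and neural networks. The resulting optimization problems are nonconvex. They are handled by local solvers that start from the previous solution and often perform a single iteration (Diehl et al., 2005). A theory of learning-based MPC should therefore cover rich models and incomplete optimization together.

Wabersich and Zeilinger (2020a,b) proposed Bayesian MPC, which explores by applying the MPC controller of one posterior sample in each episode. Following Osband and Van Roy (2014), they bound the regret against the controller that the same design would produce for the true plant. This leaves two gaps. First, the benchmark need not be optimal in any sense, so losses on some plants can be offset by gains on others. Second, the bound grows with the Kolmogorov and eluder dimensions of the model class. Later analyses weaken the regularity assumptions, but use an optimal planner and retain a measure of model complexity (Fan and Ming, 2021; Flynn et al., 2026). Some restriction is unavoidable for global guarantees. Global optimization is statistically intractable even for one-layer networks (Dong et al., 2021), and posterior sampling can fail even on convex problems in high dimension (Bakhtiari et al., 2025).

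Local guarantees are known for methods that perform dedicated experiments. Dong et al. (2021) use finite-difference probes or stochastic policies and optimize the learned model globally. Their sample complexity grows with the sequential Rademacher complexity of the model class. Wu et al. (2023) analyze Gaussian process optimization with experiments designed to estimate gradients; see also arXiv:2612.31563. Model-free methods inject noise (Ghadimi and Lan, 2013; Montenegro et al., 2024). Posterior sampling inside a trust region works well empirically (Eriksson et al., 2019), and Wu et al. list the convergence of such methods as an open question.

This paper shows that the disagreement between posterior samples provides all the exploration that a local solver needs, whatever the prior. Let $D$ be the horizon times the input dimension.

- For any solver with a move limit, the model complexity in the regret bound is replaced by a power of $D$ and the description length of one solver step (Theorem 1). This gives approximate local minima of any order, including for nonsmooth control laws (Corollary 1).
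- For smooth controller families, the description length has a universal bound. The number of episodes needed for stationarity is then independent of the model class, the state dimension and the number of controller parameters (Corollary 2).
- The simplest implementation, one gradient step on a fresh sample in every episode, also converges for every prior (Theorem 2).

To our knowledge, these are the first polynomial guarantees for posterior sampling in nonlinear control that leave the complexity of the model class unrestricted. They are Bayesian and assume exact posterior samples. We do not claim better worst-case exponents than model-free methods with injected noise.

The proof of Theorem 1 builds on the information ratio of Russo and Van Roy (2016), with a compressed learning target as in Dong and Van Roy (2018) and Neu et al. (2022). It also uses the smoothing effect of Gaussian disturbances (Kakade et al., 2020), the whitened estimator of linear bandits (Dani et al., 2007) and the Gaussian perturbation of PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002). The new element is a test statistic which shows that a small move along a sampled step reveals the true step. It works even though both the visited states and the cost depend on an arbitrarily complex unknown model.

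We first introduce the systems, solvers and regret notions. We then state and analyze the algorithm, and close with an example.

## 2. Warm-started solvers as approximate controller design

We consider systems
$$x(k+1)=f(x(k),u(k);\theta)+w(k),\qquad k=0,\dots,N-1, \tag{1}$$
with states in $\mathbb R^n$, inputs in a convex set $\mathbb U\subseteq\mathbb R^m$ and a random initial state. The disturbances $w(k)\sim\mathcal N(0,\Sigma_w)$ are independent, with $\Sigma_w\succ0$. The model $\theta$ ranges over a standard Borel space and may be infinite dimensional.

We write $\mathbf x=(x(0),\dots,x(N))$ and $\mathbf u=(u(0),\dots,u(N-1))\in\mathbb R^D$, where $D=Nm$. The cost of an episode is $\ell(\mathbf x,\mathbf u;\theta)\in[0,1]$, for example a normalized sum of stage costs and state constraint penalties.

Controllers are feedback laws $\pi_\kappa(k,x)\in\mathbb U$, indexed by $\kappa$ in a standard Borel space $\mathcal K$. They may be MPC laws with tunable parameters, neural networks or feedforward sequences. We let $\pi_\kappa(\mathbf x)\in\mathbb R^D$ be the inputs generated along $\mathbf x$, and set $\|\pi-\pi'\|_\infty=\sup_{\mathbf x}\|\pi(\mathbf x)-\pi'(\mathbf x)\|$ with the Euclidean norm. The closed-loop law of $\mathbf x$ is $P^\theta_\kappa$, and the expected cost is $V^\theta(\kappa)$. All maps are assumed to be jointly measurable.

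A *solver* maps a model and a warm start to a controller $S(\theta,\kappa)\in\mathcal K$. It has *move limit* $r$ if
$$\|\pi_{S(\theta,\kappa)}-\pi_\kappa\|_\infty\le r\qquad\text{for all }\theta,\kappa .$$
Examples are a gradient step on $V^\theta$, an optimizer confined to a trust region, and the nominal MPC law for $\theta$ with its deviation from $\pi_\kappa$ saturated. Randomized solvers are covered by appending their seed to $\theta$.

## 3. Problem formulation

The plant $\theta$ is drawn from a prior $\mathcal Q_\theta$ and then fixed. In episode $e=0,\dots,N_E-1$, the learner holds a warm start $\bar\kappa_e$ and applies a controller $\kappa_e$. It records the states, a measured cost
$$y_e=\ell(\mathbf x_e,\pi_{\kappa_e}(\mathbf x_e);\theta)+\epsilon_e,$$
and possibly further measurements. Given $\theta$ and $\kappa_e$, this record is independent of the past. Given also $\mathbf x_e$, the noise $\epsilon_e$ has mean zero and variance at most $\sigma^2$. The history before episode $e$, including earlier random choices, is $\mathcal F_e$.

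The cumulative regret compares with what the solver would have returned for the true plant:
$$\mathrm{CR}(N_E)=\mathbb E\sum_{e}\big[V^\theta(\kappa_e)-V^\theta(S(\theta,\bar\kappa_e))\big].$$
For a solver that ignores its warm start, this is the regret of Wabersich and Zeilinger (2020a). Our main target is the *local regret*, in the spirit of Hazan et al. (2017):
$$\mathrm{LR}(N_E)=\mathbb E\sum_e\Delta_e,\qquad \Delta_e=V^\theta(\bar\kappa_e)-V^\theta(S(\theta,\bar\kappa_e)).$$
Here $\Delta_e$ is the improvement that the solver could still make if it were given the true model. If the solver never increases the cost of the model it is given, then $\Delta_e\ge0$. In that case nothing cancels between plants, and Markov's inequality turns a bound on LR into a high-probability statement about the realized plant.

## 4. Warm-started Bayesian model predictive control

Episodes are grouped into rounds of length $M$, where $M$ divides $N_E$. The warm start is refreshed once per round.

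> **Warm-started Bayesian MPC.** Given a prior, a solver $S$ and an initial warm start, repeat:
> 1. In each of the next $M$ episodes, sample $\theta_e$ from the posterior given $\mathcal F_e$, apply $\kappa_e=S(\theta_e,\bar\kappa_e)$ and record the data.
> 2. Choose one of these $M$ controllers uniformly at random as the next warm start.

Each episode costs one posterior sample and one solver call, as in Bayesian MPC. The applied controllers vary only to the extent that posterior samples disagree about the next step. Small updates are familiar from conservative policy iteration (Kakade and Langford, 2002) and its model-based variants (Zhang, 2022). Here they also make the experiments informative.

## 5. Bound on finite-time learning performance

We first reduce LR to CR. Next, we show that within the move limit the effect of a controller is almost linear in a small number of features. Finally, we show that an episode can have large regret only if it reveals information about the solver's step for the true plant.

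The expected cost of the next warm start is the average expected cost of the controllers applied in the current round. The difference between the two regrets therefore telescopes:
$$\mathrm{LR}(N_E)=\mathrm{CR}(N_E)+M\,\mathbb E\big[V^\theta(\bar\kappa_0)-V^\theta(\bar\kappa_{N_E})\big]\le \mathrm{CR}(N_E)+M. \tag{2}$$
By posterior matching, $\mathrm{CR}(N_E)=\mathbb E\sum_e[V^\theta(\kappa_e)-V^{\theta_e}(\kappa_e)]$. Earlier work bounds this sum through model complexity, and any such bound can be inserted into (2). We use the following regularity instead.

**Assumption 1.** For an integer $j\ge1$, the functions $f$ and $\ell$ are $j+1$ times continuously differentiable in the inputs, on a neighborhood of the admissible inputs. There is $L>0$ such that, for all models, states and admissible inputs,
$$\|\Sigma_w^{-1/2}\,\partial_u^if\|\le L^i,\qquad \|\partial_{\mathbf u}^i\ell\|\le L^i,\qquad 1\le i\le j+1,$$
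in the operator norm of multilinear maps.

No continuity in the state or in $\theta$ is required, and $f$ need not be bounded. Throughout, $s=Lr$, and $C$ denotes constants that depend only on $j$.

### Effect of a small move

Fix $\theta$ and $\kappa$, and write $\mathbb E_\kappa$ for expectation under $P^\theta_\kappa$. Define
$$\mathsf p(\mathbf x,\mathbf u)=\exp\Big(-\tfrac12\sum_k\|\Sigma_w^{-1/2}(x(k+1)-f(x(k),u(k);\theta))\|^2\Big),$$
$$\psi(\mathbf x,\mathbf u)=\frac{\mathsf p(\mathbf x,\mathbf u)}{\mathsf p(\mathbf x,\pi_\kappa(\mathbf x))}\,\ell(\mathbf x,\mathbf u;\theta).$$
The closed-loop law under any feedback law $\pi$ has density $\Lambda=\mathsf p(\mathbf x,\pi(\mathbf x))/\mathsf p(\mathbf x,\pi_\kappa(\mathbf x))$ with respect to $P^\theta_\kappa$. Hence, for bounded $F$,
$$\mathbb E_\pi[y\,F(\mathbf x)]=\mathbb E_\kappa[\psi(\mathbf x,\pi(\mathbf x))F(\mathbf x)]. \tag{3}$$
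Let $A_i(\mathbf x)=\partial^i_{\mathbf u}\psi(\mathbf x,\pi_\kappa(\mathbf x))$, a symmetric tensor with $D^i$ entries.

**Lemma 1.** *Let Assumption 1 hold and $s\le1$. Let $\pi^t$, $t\in[0,1]$, be a $C^{j+1}$ path of feedback laws with $\pi^0=\pi_\kappa$ and $\|\partial_t^i\pi^t(\mathbf x)\|\le L^{i-1}r^i$ for $1\le i\le j+1$. Then, for these $i$ and all $t$:*

*(a) $\mathbb E_\kappa|\partial_t^i\psi(\mathbf x,\pi^t(\mathbf x))|^2\le Cs^{2i}$.*

*(b) $\mathbb E_\kappa\|A_i\|_F^2\le CD^iL^{2i}$.*

*(c) Let $\Lambda$ be the density for $\pi^1$. The probabilities of $\{\Lambda>2\}$ under $\pi^1$ and of $\{\Lambda<1/2\}$ under $\pi^0$ are at most $\tau:=e^{-1/(60s^2)}$.*

*Proof.* Put $g_k(t)=\Sigma_w^{-1/2}f(x(k),\pi^t(k,x(k));\theta)$ and $\omega_k(t)=\Sigma_w^{-1/2}x(k+1)-g_k(t)$. Under $\pi^t$, the $\omega_k(t)$ are independent standard Gaussian vectors. If each $b_k$ is determined by $x(0),\dots,x(k)$ and $\sum_k\|b_k\|^2\le\beta^2$, successive conditioning gives
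$$\mathbb E_{\pi^t}\exp\Big(\alpha\sum_kb_k^\top\omega_k(t)\Big)\le e^{\alpha^2\beta^2/2}\qquad\text{for all }\alpha\in\mathbb R. \tag{4}$$

The density $\Lambda_t$ for $\pi^t$ satisfies $\log\Lambda_t=\sum_kb_k^\top\omega_k(t)+\frac12\sum_k\|b_k\|^2$, where $b_k=g_k(t)-g_k(0)$ and $\sum_k\|b_k\|^2\le s^2$. Thus $\mathbb E_{\pi^t}\Lambda_t^2\le e^3$. Chernoff's inequality bounds the first probability in (c) by $\exp(-(\log2-\frac12)^2/(2s^2))\le\tau$. The second bound follows by exchanging the two laws.

By the chain rule, $g_k^{(i)}$ is bounded by $C$ times a sum of products of factors $L\|\partial_t^{a}\pi^t(k,x(k))\|$ whose orders $a$ add up to $i$. Each factor is at most $s^a$, and its squares sum over $k$ to at most $s^{2a}$. Hence $\sum_k\|g_k^{(i)}\|^2\le Cs^{2i}$. Likewise, the $i$-th derivative of $\ell$ along the path is at most $Cs^i$.

The derivative $\partial_t^i\log\Lambda_t$ equals $\sum_k(g_k^{(i)})^\top\omega_k(t)$ plus a fixed linear combination of the sums $\sum_k(g_k^{(a)})^\top g_k^{(i-a)}$ with $0<a<i$. By (4) and Cauchy–Schwarz, its $L^{4(j+1)}$ norm under $\pi^t$ is at most $Cs^i$. Consequently $\partial_t^i\psi=\Lambda_t\Pi_i$, where $\mathbb E_{\pi^t}\Pi_i^4\le Cs^{4i}$ by Hölder's inequality. Then $\mathbb E_\kappa[\Lambda_t^2\Pi_i^2]=\mathbb E_{\pi^t}[\Lambda_t\Pi_i^2]\le Cs^{2i}$, which is (a).

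The same calculation at $t=0$, in a constant unit direction $b$, gives $\mathbb E_\kappa|A_i[b,\dots,b]|^2\le CL^{2i}$. Polarization gives this bound for each entry of $A_i$, which proves (b). ∎

### Describing the solver's step

The learner only needs to identify the solver's next step, which may be far simpler than the model. We treat two cases.

**Case A.** The solver has move limit $r$. For each $\kappa$, the models can be partitioned into at most $e^\Gamma$ measurable cells such that, within each cell, the laws $\pi_{S(\theta,\kappa)}$ are at distance at most $rs^{j+1}$ from each other.

The second case needs no bound on the number of possible steps.

**Assumption 2.** $\mathcal K=\mathbb R^p$, and $\pi_\kappa(\mathbf x)$ is twice continuously differentiable in $\kappa$, with $\|\partial_\kappa\pi_\kappa(\mathbf x)\|\le1$ and $\|\partial^2_\kappa\pi_\kappa(\mathbf x)\|\le L$.

**Case B.** Assumption 2 holds, $j=1$ and $\|S(\theta,\kappa)-\kappa\|\le r$. In this case we set $\Gamma=D/(2s^2)$.

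**Lemma 2.** *Let Assumption 1 and Case A or B hold, with $s\le D^{-1/2}$. For each $\kappa$ there is a randomized summary $Z$ of $\theta$ whose mutual information with $\theta$ is at most $\Gamma$ under every distribution of $\theta$. There are also maps $v(Z,\mathbf x)$ and $q(\theta,\mathbf x)$ into $\mathbb R^d$, with $d\le jD^j$ and $\|v\|\le1$, that have the following property. For all $\theta,\theta'$, let $\mathbf x\sim P^\theta_\kappa$ and let $Z'$ be an independently generated summary of $\theta'$. Then*
$$\psi\big(\mathbf x,\pi_{S(\theta',\kappa)}(\mathbf x)\big)=\psi(\mathbf x,\pi_\kappa(\mathbf x))+q(\theta,\mathbf x)^\top v(Z',\mathbf x)+R, \tag{5}$$
*with $\mathbb E\|q\|^2\le C$ and $\mathbb ER^2\le Cs^{2j+2}$.*

*Proof.* In Case A, define
$$\Phi(b)=j^{-1/2}\big((b/r)^{\otimes i}\big)_{i=1}^j,\qquad q=j^{1/2}\big(r^iA_i/i!\big)_{i=1}^j .$$
On the ball of radius $r$, the map $\Phi$ has norm at most one and is $j/r$-Lipschitz. Lemma 1(b) gives $\mathbb E\|q\|^2\le C\sum_i(Ds^2)^i\le C$.

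Apply Taylor's formula and Lemma 1(a) on the straight path from $\pi_\kappa$ to $\pi_{S(\theta',\kappa)}$. This gives (5) with $\Phi(\pi_{S(\theta',\kappa)}(\mathbf x)-\pi_\kappa(\mathbf x))$ in place of $v$. Let $Z$ be the cell of $\theta$, and let $v$ be this feature vector for a fixed representative of the cell. The replacement adds at most $js^{j+1}\|q\|$ to the remainder.

In Case B, put $\Psi=\partial_\kappa\pi_\kappa(\mathbf x)\in\mathbb R^{D\times p}$ and $h=S(\theta',\kappa)-\kappa$. Lemma 1(a) on the path $\pi_{\kappa+th}$ gives (5) with linear term $A_1^\top\Psi h$. Let
$$Z'=h/r+sD^{-1/2}\xi,\qquad \xi\sim\mathcal N(0,I_p).$$
Its relative entropy with respect to $\mathcal N(0,s^2I_p/D)$ is at most $D/(2s^2)$ for every $\theta'$, which bounds the mutual information.

Let $q=2rA_1$, so that $\mathbb E\|q\|^2\le CDs^2\le C$. Let $v$ be the projection of $\Psi Z'/2$ onto the unit ball. With $b=sD^{-1/2}\Psi\xi$,
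$$q^\top v-A_1^\top\Psi h=\tfrac12q^\top b+q^\top(v-\Psi Z'/2).$$
The first term has second moment at most $(s^2/D)\,\mathbb E\|q\|^2\le Cs^4$. For the second term, we have $\|v-\Psi Z'/2\|\le\frac12(\|b\|-1)_+\le\|b\|^2$ and $\mathbb E[\|b\|^4\mid\mathbf x]\le3s^4$. Its second moment is therefore also at most $Cs^4$. ∎

### Regret implies information

**Lemma 3.** *In the setting of Lemma 2, fix $\kappa$ and any distribution of $\theta$. Let $(\theta',Z')$ be an independent copy of $(\theta,Z)$. Apply $S(\theta',\kappa)$ to the plant $\theta$, and let $\mathcal I$ be the mutual information between $Z$ and $O=(\theta',Z',\mathbf x,y)$. Then*
$$\big|\mathbb E[V^\theta(S(\theta',\kappa))-V^\theta(S(\theta,\kappa))]\big|\le C\sqrt d\,\big((1+\sigma)\sqrt{\mathcal I}+s^{j+1}\big).$$

*Proof.* We use three laws.

- $P$ is the joint law of all variables in the experiment.
- $P_0$ draws $\mathbf x$ from $P^\theta_\kappa$ instead. Thus $dP/dP_0=\Lambda$ on $(\theta,Z,\theta',Z',\mathbf x)$, and $Z'$ is independent of $(\theta,Z,\mathbf x)$ under $P_0$.
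- $Q$ is the product of the marginal laws of $Z$ and $O$ under $P$.

We have $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathcal I$ on $(Z,O)$. For functions of $(Z,O)$, Cauchy–Schwarz and the triangle inequality therefore give
$$|\mathbb E_P\phi-\mathbb E_Q\phi|^2\le2\mathcal I\,(\mathbb E_P\phi^2+\mathbb E_Q\phi^2),\qquad \mathbb E_PW\le2\mathbb E_QW+2\mathcal I\sup W\quad(W\ge0). \tag{6}$$

For fixed $\mathbf x$, let $\bar v(\mathbf x)$ and $K(\mathbf x)$ be the mean and covariance of $v(Z,\mathbf x)$ under the marginal law of $Z$. Put
$$a=v(Z,\mathbf x)-\bar v,\qquad a'=v(Z',\mathbf x)-\bar v,\qquad \lambda=\mathcal I+\sqrt\tau,\qquad H=(K+\lambda I)^{-1}.$$
Integrate (5) once for $\theta'$ and once with $\theta'=\theta$. This shows that the expected regret in the statement differs from $-\mathbb E_0[q^\top a]$ by at most $Cs^{j+1}$. It remains to bound $\mathbb E_0[q^\top a]$.

Let $W=a^\top Ha$ and $W'=a'^\top Ha'$. These two quantities and $|a^\top Ha'|$ are at most $4/\lambda$. Since $\operatorname{tr}(HK)\le d$, we have $\mathbb E_QW\le d$ and $\mathbb E_0W'\le d$. Inequality (6) and Lemma 1(c) yield
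$$\mathbb E_PW\le2d+8,\qquad \mathbb E_0W\le2\mathbb E_PW+4\tau/\lambda\le24d,\qquad \mathbb E_PW'\le2d+4\tau/\lambda\le6d.$$
Averaging over $Z'$ and using $HKH\preceq H$ gives $\mathbb E_0(a^\top Ha')^2\le24d$. Hence
$$\mathbb E_P(a^\top Ha')^2\le48d+16\tau/\lambda^2\le64d.$$

Now consider the test statistic
$$\phi=y\,a^\top Ha'.$$
Under $Q$, the vector $a$ is centered given $O$. Therefore $\mathbb E_Q\phi=0$ and $\mathbb E_Q\phi^2\le\mathbb E_P[y^2W']\le6d(1+\sigma^2)$. Also, $\mathbb E_P\phi^2\le64d(1+\sigma^2)$. By (6),
$$|\mathbb E_P\phi|\le12(1+\sigma)\sqrt{d\,\mathcal I}. \tag{7}$$

We can also evaluate $\mathbb E_P\phi$ through (3) and (5). Under $P_0$, the vector $a'$ has conditional mean zero and covariance $K$ given $(\theta,Z,\mathbf x)$. The terms $\psi(\mathbf x,\pi_\kappa(\mathbf x))$ and $q^\top\bar v$ thus drop out. Since $HK=I-\lambda H$,
$$\mathbb E_P\phi=\mathbb E_0[q^\top a]-\lambda\,\mathbb E_0[a^\top Hq]+\mathbb E_0[R\,a^\top Ha'].$$
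The last term is at most $C\sqrt d\,s^{j+1}$ in absolute value. Because $\lambda H^2\preceq H$, the middle term is at most $C\sqrt{\lambda\,\mathbb E_0W}\le C\sqrt d\,(\sqrt{\mathcal I}+\tau^{1/4})$. Finally, $\tau^{1/4}\le Cs^{j+1}$, and the claim follows from (7). ∎

These lemmas combine into the main result.

**Theorem 1.** *Let Assumption 1 and Case A or B hold, with $Lr\le D^{-1/2}$. For every prior, warm-started Bayesian MPC satisfies*
$$\frac{|\mathrm{CR}(N_E)|}{N_E}\le CD^{j/2}\Big((1+\sigma)\sqrt{\frac\Gamma M}+(Lr)^{j+1}\Big),\qquad \frac{\mathrm{LR}(N_E)}{N_E}\le\frac M{N_E}+\frac{\mathrm{CR}(N_E)}{N_E}.$$

*Proof.* Condition on the history at the start of a round, which fixes the warm start. Generate one summary $Z$ of $\theta$ for the whole round. Add a summary $Z'_e$ of each sample $\theta_e$ to the history, which leaves the posterior unchanged.

Given $\mathcal F_e$, the pair $(\theta_e,Z_e')$ is an independent copy of $(\theta,Z)$. Lemma 3 therefore applies, with a conditional mutual information $\mathcal I_e$. The summary $Z$ is conditionally independent of all observations given $\theta$. The chain rule and the data processing inequality thus give $\sum_e\mathbb E\,\mathcal I_e\le\Gamma$ over the round, so $\sum_e\mathbb E\sqrt{\mathcal I_e}\le\sqrt{M\Gamma}$. Summing over rounds proves the first bound. The second is (2). ∎

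### Consequences

**Corollary 1.** *Let Assumption 1 hold, and let $\mathcal K\subseteq\mathbb R^p$ with $\|\pi_\kappa-\pi_{\kappa'}\|_\infty\le\|\kappa-\kappa'\|$. For $0<\delta\le D^{-1/2}$, set $Lr=c\,(\delta D^{-j/2})^{1/(j+1)}$ with a small constant $c>0$ depending only on $j$. There are $M$ and*
$$N_E\le C(1+\sigma)^2\,p\,D^j\,\delta^{-3}\log(2D/\delta)$$
*such that $\mathrm{LR}(N_E)\le\delta N_E$ for every prior and every solver with $\|S(\theta,\kappa)-\kappa\|\le r$. If the solver minimizes over this trust region, then a uniformly chosen warm start $\bar\kappa$ satisfies*
$$\mathbb E\Big[V^\theta(\bar\kappa)-\min_{\kappa\in\mathcal K,\ \|\kappa-\bar\kappa\|\le r}V^\theta(\kappa)\Big]\le\delta.$$

*Proof.* Covering the ball of radius $r$ gives Case A with $\Gamma=p\log(5/s^{j+1})$. Take $M=\lceil C(1+\sigma)^2D^j\Gamma/\delta^2\rceil$ and $N_E=M\lceil3/\delta\rceil$. Each of the three terms in Theorem 1 is then at most $\delta/3$. ∎

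Since $\delta/r^j\to0$ as $\delta\to0$, this is a local optimality statement of order $j$. For $j\ge2$ it distinguishes local minima from strict saddle points. The control law need not be differentiable in its parameters.

Under Assumption 2, Lemma 1(a) gives, for all $\kappa$ and $h$,
$$\mathbb E_\kappa\big|\psi(\mathbf x,\pi_{\kappa+h}(\mathbf x))-\psi(\mathbf x,\pi_\kappa(\mathbf x))-A_1^\top\Psi h\big|\le CL^2\|h\|^2,\qquad \mathbb E_\kappa|A_1^\top\Psi h|\le CL\|h\|. \tag{8}$$
For $L\|h\|>1$, the first bound follows from the second, which is homogeneous in $h$. Thus $\nabla V^\theta(\kappa)=\mathbb E_\kappa[\Psi^\top A_1]$ has norm at most $CL$, and the uniform quadratic remainder makes it $CL^2$-Lipschitz. Taking $\ell\equiv1$ also shows that $P^\theta_{\kappa+h}$ and $P^\theta_\kappa$ differ by at most $CL\|h\|$ in total variation.

**Corollary 2.** *Let Assumption 1 with $j=1$ and Assumption 2 hold. Let the solver take one step of length $r$ along $-\nabla V^\theta(\kappa)$, and no step if the gradient vanishes. For $0<\epsilon\le1$ there are $r$, $M$ and*
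$$N_E\le C(1+\sigma)^2\,\frac{D^{5/2}}{\epsilon^6}\,\min\Big\{p\log\frac{2D}\epsilon,\ \frac{D^2}{\epsilon^2}\Big\}$$
*such that, for every prior,*
$$\frac1{N_E}\sum_e\mathbb E\|\nabla V^\theta(\bar\kappa_e)\|\le L\epsilon .$$

*Proof.* By (8), $r\|\nabla V^\theta(\bar\kappa_e)\|\le\Delta_e+Cs^2$. Theorem 1 therefore bounds the average gradient norm by
$$\frac Ls\Big(\frac M{N_E}+C(1+\sigma)\sqrt{\frac{D\Gamma}M}+C\sqrt D\,s^2\Big),\qquad \Gamma=\min\Big\{p\log\frac5{s^2},\frac D{2s^2}\Big\}.$$
Choose $s=c\,\epsilon/\sqrt D$ with $c$ small, $M=\lceil C(1+\sigma)^2D\Gamma/(s\epsilon)^2\rceil$ and $N_E=M\lceil3/(s\epsilon)\rceil$. ∎

The second option in the minimum gives $O((1+\sigma)^2D^{9/2}\epsilon^{-8})$ episodes for all $n$, all $p$ and all model classes. If the cost is gradient dominated, meaning $V^\theta-\inf V^\theta\le G\|\nabla V^\theta\|$, then the average suboptimality is at most $GL\epsilon$. This comparison includes the true-model MPC controller whenever it belongs to the family.

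Gaussian disturbances can be dispensed with if $V^\theta$ is itself smooth on a convex parameter set. One treats $\kappa$ as the input of a one-step problem with $f=0$ and $\ell=V^\theta$, and counts the trajectory among the further measurements. All results then hold with $D=p$ and with $\sigma^2+1$ in place of $\sigma^2$.

## 6. Learning with one gradient step per episode

Theorem 1 holds the warm start fixed while information accumulates. The simplest implementation has $M=1$ and moves in every episode. The controller then follows a random walk while the gradient is uncertain, and could conceivably leave each region before learning anything there. We show that for small steps the walk itself is a sufficient experiment.

**Theorem 2.** *Let Assumption 1 with $j=1$ and Assumption 2 hold. Let $M=1$ and $S(\theta,\kappa)=\kappa-\eta L^{-2}\nabla V^\theta(\kappa)$, with $0<\eta\le1$. For every prior and all $N_E\ge\eta^{-2}$,*
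$$\frac1{N_E}\sum_e\mathbb E\|\nabla V^\theta(\bar\kappa_e)\|^2\le C(1+\sigma)L^2D\,\eta^{1/30}.$$

*Proof.* Rescale $u$ and $\kappa$ so that $L=1$. Gradients are bounded by $C$, so we may assume $\eta\le1/8$. We write $\|\cdot\|_a$ for $L^a$ norms of random variables.

Let $g_e=\nabla V^\theta(\bar\kappa_e)$, and let $\hat g_e$ and $\Sigma_e$ be its mean and covariance given $\mathcal F_e$. Put $\xi_e=\nabla V^{\theta_e}(\bar\kappa_e)-\hat g_e$. Given $\theta$ and $\mathcal F_e$, the bounded vector $\xi_e$ has mean zero and covariance $\Sigma_e$. By (8),
$$\mathbb EV^\theta(\bar\kappa_{e+1})\le\mathbb EV^\theta(\bar\kappa_e)-\eta\,\mathbb E\|\hat g_e\|^2+C\eta^2,$$
and therefore
$$\frac1{N_E}\sum_e\mathbb E\|\hat g_e\|^2\le C\eta. \tag{9}$$
It remains to bound the posterior variance of the gradient.

*Step 1: Blocks.* Divide the episodes into blocks of length $3T$, with $T=\lceil\eta^{-4/5}\rceil$. There are at least $N_E/(6T)$ complete blocks. Consider one of them and number its episodes from zero. Define
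$$h_e=\bar\kappa_{e+1}-\bar\kappa_0,\qquad \tilde h_e=-\eta\sum_{i=0}^e\xi_i,\qquad b=\eta\sum_{i<3T}\|\hat g_i\|.$$
Then $\|h_e-\tilde h_e\|\le b\le C$. The fourth-moment bound for martingales with bounded increments, which is dimension-free, gives $\|\tilde h_e\|_4\le C\eta\sqrt T$. By (9), the average of $\|b\|_2^2$ over blocks is at most $C\eta^3T^2$.

Let $X_e=(g_e,g_eg_e^\top)$, with Euclidean and Frobenius norms, and set
$$J=\mathbb E\big\|\mathbb E[X_0\mid\mathcal F_{3T}]-\mathbb E[X_0\mid\mathcal F_0]\big\|^2 .$$
The potential $U_e=\mathbb E\|\mathbb E[X_e\mid\mathcal F_e]\|^2$ lies in $[0,C]$. Orthogonality of martingale increments and the Lipschitz property of the gradient give $J\le U_{3T}-U_0+C\,\mathbb E\|h_{3T-1}\|$. The average of $J$ over blocks is thus at most
$$C\big(T/N_E+\eta\sqrt T+\eta^{3/2}T\big)\le C\eta^{3/5}.$$

*Step 2: A test statistic.* Put $z=g_0-\hat g_0$ and $\lambda=\eta^{1/15}$. With $\Psi$ and $A_1$ evaluated at $\bar\kappa_0$, define
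$$H=(\Psi\Sigma_0\Psi^\top+\lambda I)^{-1},\qquad F(\mathbf x)=\Psi^\top H\Psi .$$
Then $\|F\|\le1/\lambda$ and $\|F\|_F\le\sqrt D/\lambda$. We compare the costs before and after the random displacement that occurs in the middle third of the block:
$$\zeta=\frac1{\sqrt T}\sum_{i=T}^{2T-1}\xi_i,\qquad Y=\frac1T\Big(\sum_{e=2T}^{3T-1}-\sum_{e=0}^{T-1}\Big)\,y_eF(\mathbf x_e)\,\zeta .$$
Note that $\|\zeta\|_4\le C$. By (3) and (8),
$$y_eF(\mathbf x_e)=F_0+F_1[\tilde h_e]+R_e+E_e .$$
Here $F_0$ and the linear map $F_1[h]=\mathbb E_{\bar\kappa_0}[(A_1^\top\Psi h)F]$ depend only on $\theta$ and $\mathcal F_0$, and $\|F_1[h]\|\le C\|h\|/\lambda$. The remainder satisfies $\|R_e\|\le C(b+\|\tilde h_e\|^2)/\lambda$. Given $(\theta,\mathcal F_e,\theta_e)$, the noise $E_e$ has mean zero and mean squared Frobenius norm at most $(1+\sigma^2)D/\lambda^2$.

The term $F_0$ cancels in $Y$. The other three terms contribute $Y_1$, $Y_2$ and $Y_3$, respectively, with
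$$\|Y_1\|_2\le\frac{C\eta\sqrt T}\lambda,\qquad \|Y_2\|_1\le\frac{C(\|b\|_2+\eta^2T)}\lambda,\qquad \|Y_3\|_2\le\frac{C(1+\sigma)\sqrt D}{\lambda\sqrt T},\qquad \mathbb E[z^\top Y_3]=0 .$$
For the two claims on $Y_3$, note that $\zeta$ is known before the last third begins. Given $\theta$ and the first third, it is centered and has second moment at most $C$.

The statistic $Y$ is $\mathcal F_{3T}$-measurable, so $\mathbb E[z^\top Y]=\mathbb E[\hat z^\top Y]$ with $\hat z=\mathbb E[z\mid\mathcal F_{3T}]$. Since $\|\hat z\|\le C$ and $\mathbb E\|\hat z\|^2\le J$,
$$|\mathbb E[z^\top Y_1]|\le\sqrt J\,(\|Y_1\|_2+\|Y_3\|_2)+C\|Y_2\|_1. \tag{10}$$

*Step 3: The signal.* In $Y_1$, products of $\xi_i$ and $\xi_{i'}$ with $i\ne i'$ have mean zero given $\theta$ and $\mathcal F_0$. Hence
$$-\frac{\mathbb E[z^\top Y_1]}{\eta\sqrt T}=\frac1T\sum_{i=T}^{2T-1}\mathbb E\big[z^\top F\,\Sigma_i\Psi^\top A_1\big],$$
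where $F$, $\Psi$ and $A_1$ are evaluated on an auxiliary trajectory drawn from $P^\theta_{\bar\kappa_0}$.

We have $\mathbb E\|\Sigma_i-\Sigma_0\|_F\le C(\sqrt J+\|b\|_2+\eta\sqrt T)$. By Lemma 1(b), replacing $\Sigma_i$ with $\Sigma_0$ changes the right side by at most $C\sqrt D/\lambda$ times this quantity. Since $F\Sigma_0\Psi^\top=\Psi^\top(I-\lambda H)$, the resulting expression is
$$\mathbb E\|z\|^2-\lambda\,\mathbb E[z^\top\Psi^\top HA_1].$$
Its second term is at most $C\sqrt{D\lambda\,\mathbb E[z^\top Fz]}$ in absolute value.

In $\mathbb E[z^\top Fz]$, replace the auxiliary trajectory by the observed trajectory $\mathbf x_0$. By the total variation bound, this costs at most $C\eta/\lambda$. Then condition on $\mathcal F_{3T}$, and use $\operatorname{tr}(F\Sigma_0)\le D$ and $\mathbb E\|\mathbb E[zz^\top\mid\mathcal F_{3T}]-\Sigma_0\|_F\le C\sqrt J$. This gives
$$\lambda\,\mathbb E[z^\top Fz]\le\lambda D+C\sqrt{DJ}+C\eta .$$

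*Step 4: Conclusion.* Combining Step 3 with (10), and using $\eta T\le2$, we obtain
$$\mathbb E\|z\|^2\le\frac{C\sqrt D}\lambda\Big(\frac{(1+\sigma)\sqrt J}{\eta T}+\frac{\|b\|_2}{\eta\sqrt T}+\eta\sqrt T\Big)+C\sqrt{D\big(\lambda D+\sqrt{DJ}+\eta\big)} .$$
Average over blocks using Jensen's inequality and Step 1. The first parenthesis averages to at most $C(1+\sigma)\eta^{1/10}$, so the right side averages to at most $C(1+\sigma)D\eta^{1/30}$.

Within a block,
$$\mathbb E\|g_e\|^2\le\mathbb E\|\hat g_e\|^2+\mathbb E\|g_e-\hat g_0\|^2\le\mathbb E\|\hat g_e\|^2+2\mathbb E\|z\|^2+C(\|b\|_2^2+\eta^2T).$$
An incomplete last block contributes at most $CT/N_E\le C\eta$ to the average. Together with (9), this proves the theorem. ∎

The exponent $1/30$ has not been optimized, and Corollary 2 is quantitatively much stronger. Theorem 2 shows that convergence needs no mechanism beyond sampling a model and taking a gradient step.

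## 7. Analytical example

We now show that the term $D^{j/2}(Lr)^{j+1}$ in Theorem 1 is needed. The example uses nearly orthogonal vectors, as in lower bounds for misspecified linear models (Du et al., 2020; Lattimore et al., 2020). The failure of exact posterior sampling that it exhibits is of the kind found by Bakhtiari et al. (2025).

**Proposition 1.** *Let $0<\gamma\le1/4$, $Lr\le\gamma^j$ and $n_0=\lfloor e^{\gamma^2D/5}\rfloor$. There is a problem satisfying Assumption 1, with a uniform prior on $n_0$ models and a globally optimal solver of move limit $r$, such that for all $M$ and all $N_E\le n_0/2$,*
$$\min\{\mathrm{LR}(N_E),\mathrm{CR}(N_E)\}\ge N_E\,\delta/2,\qquad \delta=c_j\,\gamma^{-j}(Lr)^{j+1},$$
*where $c_j>0$ depends only on $j$.*

*Proof.* Take $N=1$, $f=0$ and $\sigma=0$. Let $\mathbb U\subset\mathbb R^D$ be the ball of radius $\rho=r/2$, and let the controllers be the constant inputs, starting from $0$.

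Hoeffding's inequality for random sign vectors and a union bound give $n_0$ unit vectors with pairwise inner products at most $\gamma$ in absolute value. These are the models. Let $\chi$ be a fixed smooth radial bump with values in $[0,1]$, with $\chi(0)=1$ and support in the ball of radius $1/2$. Define
$$\ell(u;\theta)=\frac12-\delta\Big[(\theta^\top u/\rho)^j-\sum_{\theta'\ne\theta}(\theta^\top\theta')^j\,\chi(u/\rho-\theta')\Big].$$
The bumps have disjoint supports. Derivatives of order $i\le j$ are bounded by $C\delta\rho^{-i}$, and those of order $j+1$ by $C\delta\gamma^j\rho^{-j-1}$. Since $\delta\le c_j(Lr)^j$, Assumption 1 holds and $\ell\in[0,1]$ for small $c_j$.

On the support of a bump, the bracket is at most $(\gamma+\frac12)^j+\gamma^j\le1$. Elsewhere on $\mathbb U$ it is also at most one. Thus $\rho\theta$ is a global minimizer, with cost $\frac12-\delta$, and we let the solver return it.

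The cost equals $\frac12$ at the origin and at every $\rho\theta'$ with $\theta'\ne\theta$. Until the true model is sampled, the algorithm therefore draws models uniformly without replacement. With probability at least $1/2$, it misses the true model in all $N_E$ episodes, and both regrets equal $\delta$ in each episode. Both are nonnegative in any case. ∎

Choosing $\gamma^2=5\log(2N_E)/D$ shows that the move-size term of Theorem 1 is sharp up to a factor of order $(\log N_E)^{j/2}$, whenever this choice of $\gamma$ is admissible.

The solver in this example ignores its warm start, so the algorithm coincides with the original Bayesian MPC. Take $j=1$ and $Lr=\gamma$, with $\gamma$ a small absolute constant. Then $\delta$ is a constant, and Bayesian MPC has average regret at least $\delta/2$ for $e^{\Omega(D)}$ episodes.

Now restrict the same solver to moves of length $tr$, with $t\le1$. The sum of bumps is bounded by $\gamma$ and is $C\gamma$-Lipschitz in $u/\rho$. Moving a fraction $t$ of the way towards $\rho\theta$ therefore shows that
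$$V^\theta(\bar\kappa_e)-\min V^\theta\le\Delta_e/t+C\gamma\delta .$$
Apply Corollary 1 with accuracy $c'D^{-1/2}$, for which $t$ is of order $\sqrt{c'/D}/\gamma$. For small constants $\gamma$ and $c'$, the average suboptimality is at most $\delta/10$ after $O(D^{7/2}\log D)$ episodes. On this problem, limiting the solver reduces the learning time from exponential to polynomial.

## 8. Conclusion

We analyzed Bayesian MPC with warm-started local solvers. For every prior satisfying a smoothness condition in the inputs, it reaches local optimality on the true plant in polynomially many episodes, using one sample and one solver call per episode. The bounds hold because the learner only has to identify the solver's next step, and small moves along sampled steps reveal it. The dependence on the move size is sharp up to logarithms. The optimal dependence on the accuracy, guarantees for every fixed plant, and the effect of approximate posterior samples remain open.
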